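# Learning to Assign Conditional Degrees of Belief

Claude

*Autonomous unpublished manuscript*

**Abstract** Most questions put to a reasoning agent are conditional, and in a relational domain the evidence can be exponentially improbable. The probabilistic learning to reason (L2R) framework of Koriche (2008) handles unconditional queries and leaves conditionals open. This study determines exactly which languages of conditionals can be learned. Let $D$ be the largest number of queries in the language whose probabilities can be chosen independently of one another, $d$ the number of ground atoms, and $\gamma<1/4$ the tolerated quadratic loss. Every deterministic agent can be forced to make $D$ mistakes, and $O(Dd/\gamma)$ mistakes suffice, however improbable the evidence. Our main result is that one algorithm achieves a bound polynomial in $D$, $d$ and $1/\gamma$ for every language, using no inference beyond weighted model counting on the formulas it has been asked about. Hence, whenever counting is tractable, a conditional language is efficiently learnable if and only if $D$ is polynomial. We also show that no deterministic algorithm of this generality can keep its beliefs coherent, and we restore coherence for languages that include all atomic consequents.

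**Keywords** Learning to reason · Online learning · Conditional probability · Mistake bounds · Sleeping experts · Weighted model counting

## 1 Introduction

The degrees of belief that guide decisions are conditional ones. An engineer who monitors a network has little use for the prior probability that a router is faulty. She needs this probability given the alarms that have just been raised. That combination of alarms may have been extremely unlikely, yet once it has occurred, her estimate must be as accurate as in any ordinary situation.

Deducing such estimates from a general model of the domain is intractable. The *learning to reason* framework (Khardon & Roth, 1997) offers another route, in which the agent answers queries from a fixed language and learns from its errors. Koriche (2008) developed this idea for relational probabilistic reasoning. On a vocabulary with $d$ ground atoms, his exponentiated gradient algorithm incurs a quadratic loss greater than $\gamma$ at most $O(d/\gamma)$ times. It is efficient whenever weighted model counting is tractable for the query language. These results concern unconditional queries, and the paper ends by posing the problem of learning to reason about conditionals $(G|F)$.

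The difficulty is that small changes in a distribution can alter its conditional probabilities completely. Suppose that all evidence has probability at least $\lambda$. Learning $\mathbf{Pr}(G\wedge F)$ and $\mathbf{Pr}(F)$ separately, when both are supplied, gives $O(d/(\gamma\lambda^2))$ mistakes. The specialist algorithms of Freund et al. (1997) give $O(d/(\gamma\lambda))$. Both bounds are useless when $\lambda$ is exponentially small. Moreover, some simple languages do force exponentially many mistakes. So the first question is which languages can be learned at all, and the second is whether these can be learned with the inference tools that suffice for unconditional queries.

We answer both questions. Call a set of conditionals *free* if their probabilities can be given arbitrary values in $(0,1)$ simultaneously, and let $D$ be the size of a largest free set in the language. Free sets are an evident obstacle, because the answer to one member says nothing about the others. We prove that they are the only obstacle.

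- For every language and every $\gamma<1/4$, the optimal mistake bound lies between $D$ and $O(Dd/\gamma)$.
- One deterministic algorithm, which need not know the language, makes $\tilde O(D^4d^2/\gamma^3)$ mistakes. It only counts models of weighted knowledge bases built from the formulas $F$ and $F\wedge G$ of its queries.

Here $\tilde O$ hides factors polylogarithmic in $D$, $d$ and $1/\gamma$. The environment is an arbitrary distribution, and $\lambda$ does not appear, even logarithmically. The second result is the main one. It implies that a language with tractable counting is efficiently learnable as soon as it is learnable with unlimited computation. Our algorithms need only be told whether a wrong estimate was too high or too low, so they also handle a natural form of the qualitative oracles that Koriche proposed for further research.

The main algorithm is a cascade of multiplicative learners. A query is passed to the next learner when the current one has often erred on queries involving each of the worlds that verify it, or each of the worlds that falsify it. The agent never learns how improbable the evidence is. Nevertheless, we show that each step down the cascade halves the probability scale of the queries, and that only polynomially many scales matter.

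Section 2 presents conditional queries and free sets, and section 3 the learning model. The cascade is described in section 4. In section 5 we characterize the learnable languages, give examples, and examine whether beliefs can be kept coherent. Related work is discussed in section 6, and section 7 concludes. The proofs of Theorems 1 and 4 are in the Appendix.

## 2 Conditional Probabilistic Reasoning

### 2.1 Conditional Queries

A relational vocabulary with $d\ge1$ ground atoms determines a space $\Omega$ of $N=2^d$ Herbrand interpretations, which we call *worlds*. We identify a formula with its set of models. A *measure* is a map $u:\Omega\to[0,\infty)$, extended to sets by summation. It is *positive* if it vanishes nowhere.

A *conditional* is a pair $Q=(G|F)$, where the *evidence* $F$ is satisfiable and $G$ is the *consequent*. Its two *sides* are $Q^1=F\wedge G$ and $Q^0=F\wedge\neg G$. It is *trivial* if one side is empty. When $u(F)>0$, we write
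$$\mathbf{Pr}_u(Q)=\frac{u(Q^1)}{u(F)}$$

**Definition 1** A *conditional reasoning problem* is a pair $(\mathcal P,\mathcal Q)$. The *language* $\mathcal Q$ is a set of conditionals, and the *environment* $\mathcal P$ is a distribution on $\Omega$ that gives nonzero probability to the evidence of each of them.

A *weighted knowledge base* $KB$ is a finite multiset of pairs $(F,w)$ with $w\ge0$. It represents the measure that gives each world the product of the weights of the formulas it satisfies. The total mass of this measure is denoted $\|KB\|$, and computing it is *weighted model counting*. The mass of a formula $F$ is then
$$\|KB\|-\|KB\cup\{(F,0)\}\| \tag{1}$$

The *support* of a language consists of the formulas $F$ and $F\wedge G$ of its conditionals. The language is *tractable* if $\|KB\|$ can be computed in time polynomial in $d$ and the size of $KB$, for every knowledge base with rational weights over the support. The hitting, cluster and bounded cluster-width languages of Koriche (2008) are examples of such supports.

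### 2.2 Free Sets

**Definition 2** A set $\{Q_1,\dots,Q_m\}$ of conditionals is *free* if for every $y\in(0,1)^m$ there is a positive measure $u$ such that $\mathbf{Pr}_u(Q_i)=y_i$ for all $i$. The *freedom* $\mathrm{fr}(\mathcal Q)$ of a language is the largest size of a free subset.

Freedom has a purely logical description. A *ranking* $\pi$ is a total order on $\Omega$. The *winner* of $F$ is its first model under $\pi$. Let $h_\pi(G|F)$ be $1$ if the winner of $F$ satisfies $G$, and $0$ otherwise. The next lemma is the classical link between proportional choice and random rankings (Luce, 1959; Plackett, 1975).

**Lemma 1** *For every measure $u$ there is a random ranking $\pi$ such that $\mathbf E\,h_\pi(G|F)=\mathbf{Pr}_u(G|F)$ whenever $u(F)>0$.*

*Proof* Give each world $I$ with $u(I)>0$ an independent exponential clock of rate $u(I)$. Rank these worlds by ringing time, and put the others last. A model $I$ of $F$ is the winner with probability $u(I)/u(F)$. □

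**Lemma 2** *A set of conditionals is free if and only if it is shattered by the functions $h_\pi$. So $\mathrm{fr}(\mathcal Q)$ is the VC dimension of these functions on $\mathcal Q$.*

*Proof* Let $\{Q_1,\dots,Q_m\}$ be free and $b\in\{0,1\}^m$. Choose $u$ with $|\mathbf{Pr}_u(Q_i)-b_i|\le 1/(2m)$ for all $i$. The ranking of Lemma 1 realizes $b$ with probability at least $1/2$.

Conversely, suppose that the set is shattered, fix $y\in(0,1)^m$, and define a linear map by $f(u)_i=(1-y_i)u(Q_i^1)-y_iu(Q_i^0)$. Given $\pi$, let $u$ assign $\xi^j$ to its $j$th world. For small $\xi>0$, the number $f(u)_i$ is positive if $h_\pi(Q_i)=1$ and negative otherwise. We thus obtain $2^m$ positive measures, with one image in each open orthant. No linear form is positive on all these images, so their convex hull contains the origin. The corresponding combination of measures is positive and satisfies $f(u)=0$. □

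By the lemma of Sauer (1972), rankings therefore produce at most $(T+1)^{D}$ patterns on any $T$ queries from a language of freedom at most $D$.

A sequence of conditionals is a *ladder* if each side of each member contains a world that satisfies the evidence of no earlier member.

**Lemma 3** *Every ladder is free.*

*Proof* Given a pattern $b$, choose such a new world $I_i$ in the side $Q_i^{b_i}$. Take a ranking that begins with $I_m,\dots,I_1$. The winner of the $i$th evidence is $I_i$, so the ladder is shattered. □

**Example 1** Fix a ground atom $G$, and let $F$ range over the complete conjunctions of literals on the other atoms. The queries $(G|F)$ form a ladder, so their freedom is $2^{d-1}$.

**Example 2** Let $G$ be satisfiable and $Y_1\subseteq Y_2\subseteq\cdots$. The probabilities of the queries $(G|G\vee Y_i)$ are nonincreasing in $i$. This language has freedom at most $1$, although it may contain exponentially many inequivalent evidence formulas.

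## 3 The Learning to Reason Framework

We apply the protocol of Koriche (2008) to conditionals. Fix a tolerance $\gamma\in(0,1]$.

**Definition 3** In each trial, an oracle picks any query $Q\in\mathcal Q$ and the agent predicts a value $\hat y\in[0,1]$. The trial is a *mistake* if $(\hat y-\mathbf{Pr}_{\mathcal P}(Q))^2>\gamma$. The oracle announces every mistake. An *exact* oracle then reveals $\mathbf{Pr}_{\mathcal P}(Q)$, while a *qualitative* oracle only says whether $\hat y$ was too high or too low.

Neither oracle reveals the probability of the evidence. All our upper bounds hold for the qualitative oracle, and all our lower bounds hold for the exact one.

An agent is an *efficient MB-L2R algorithm* for a language if, in every environment, its number of mistakes is polynomial in $d$ and $1/\gamma$, and its time per trial is polynomial in $d$, $1/\gamma$ and the largest size of a query received. In the *PAC* variant, queries are drawn independently from an unknown distribution. After a number of queries polynomial in $d$, $1/\gamma$, $1/\epsilon$ and $1/\delta$, the agent must produce, with probability $1-\delta$, a predictor whose probability of mistake is at most $\epsilon$.

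**Proposition 1** *Let $\gamma<1/4$ and $D=\mathrm{fr}(\mathcal Q)\ge1$. Every deterministic agent makes at least $D$ mistakes in some environment, and every randomized agent makes at least $D/2$ in expectation. PAC learning with $\epsilon=\delta=1/10$ requires more than $D/2$ queries.*

*Proof* Take a free set of size $D$ and $0<\alpha<1/2-\sqrt\gamma$. Any prediction is a mistake for at least one of the values $\alpha$ and $1-\alpha$, and every assignment of these values to the set is realized exactly by a positive environment. Present the queries in turn. Against a deterministic agent, choose each value so as to cause a mistake. Against a randomized agent, choose the values by independent fair coins.

For the PAC bound, use the same random values and the uniform distribution on the free set. After at most $D/2$ queries, half of the set is unseen, so the expected probability of mistake is at least $1/4>\epsilon+\delta$. □

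## 4 Cascaded Learning to Reason

We first describe the algorithm with explicit weights on worlds, and then implement it by weighted model counting.

### 4.1 The Direct Algorithm

The algorithm is shown in Figure 1. It maintains a sequence of *stages*, created when first needed. Stage $k$ has a positive measure $w_k$ and counters $n_k$, where $n_k(I)$ is the number of mistakes of that stage whose evidence is true in $I$. A world is *saturated* at stage $k$ if $n_k(I)\ge R$. A query is answered by the first stage at which neither of its sides is entirely saturated.

---

**Fig. 1** The direct cascade algorithm

**Input:** a tolerance $\gamma$ and an integer $D\ge1$

**Initialization:**

- set $\eta=1/\lceil 6/\sqrt\gamma\,\rceil$
- let $R$ be the least of $1,2,4,\dots$ such that $R>256\,dD^2\eta^{-6}\ln^2(2RD+1)$
- set $w_k(I)=1$ and $n_k(I)=0$ for all $k\ge1$ and $I\in\Omega$

**Trials:** on receiving $Q=(G|F)$

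1. if $Q$ is trivial, return its value $0$ or $1$ and end the trial
2. find the least $k$ such that each side of $Q$ has a world $I$ with $n_k(I)<R$
3. predict $\mathbf{Pr}_{w_k}(Q)$
4. in case of mistake
   - let $(A,B)=(Q^1,Q^0)$ if the prediction was too low, and $(A,B)=(Q^0,Q^1)$ otherwise
   - let $p$ be $w_k(A)/w_k(F)$, rounded up to a multiple of $\eta$
   - multiply $w_k$ by $1+\eta(1-p)$ on $A$ and by $1-\eta p$ on $B$
   - increase $n_k$ by one on $F$

---

**Theorem 1** *For any conditional reasoning problem with $\mathrm{fr}(\mathcal Q)\le D$, the cascade algorithm makes at most*
$$2RD\left(d+2D\left(d+\log_2\frac1\eta\right)\right)=\tilde O\left(\frac{D^4d^2}{\gamma^3}\right)$$
*mistakes.*

The factor $2RD$ bounds the mistakes of one stage, which can be partitioned into fewer than $2R$ ladders. The other factor bounds the number of stages. It rests on a halving property: if each mistake of a stage has a side of probability at most $\tau$, then the worlds saturated at that stage have total probability at most $\tau/2$.

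The usual analysis of multiplicative updates does not give this property. It compares the learner with the whole environment, whose mass may be exponentially greater than $\tau$. We compare it instead with a fragment of the environment, whose mass is $\tau$ times a polynomial and which is built to explain a small sample of the mistakes. Bounded freedom forces the fragment to explain almost all the mistakes. Since the fragment is dominated by the environment, each remaining mistake costs it at most $\tau$.

The input $D$ can be dispensed with. Run the algorithm with $D=1,2,4,\dots$, restarting whenever the current run exceeds its bound. The total number of mistakes is larger by only a constant factor.

### 4.2 The Indirect Algorithm

The indirect algorithm stores two knowledge bases for each stage, both initially empty. The base $KB_k$ represents $w_k$. When a mistake multiplies $w_k$ by $\alpha_1$ on $Q^1$ and by $\alpha_0$ on $Q^0$, we add $(F,\alpha_0)$ and $(F\wedge G,\alpha_1/\alpha_0)$ to it. The base $CB_k$ represents the counters, and the same mistake adds $(F,1/(2N))$ to it.

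**Theorem 2** *The indirect algorithm simulates the direct one exactly. After $M$ mistakes, a trial requires $O(M+1)$ weighted model counts and polynomial additional time. Each count involves $O(M+1)$ formulas from the support of the language, with rational weights of $O(d+\log(1/\gamma))$ bits.*

*Proof* For any knowledge base, (1) gives the masses of $F$ and $F\wedge G$, and hence those of both sides. With the empty base, this decides whether the query is trivial. With $KB_k$, it gives the prediction and $p$.

The measure represented by $CB_k$ is $c_k(I)=(2N)^{-n_k(I)}$. If a side $S$ has an unsaturated world, then $c_k(S)\ge(2N)^{1-R}$. Otherwise $c_k(S)\le N(2N)^{-R}<(2N)^{1-R}$. So step 2 needs a constant number of counts for each stage examined. A stage without mistakes accepts every nontrivial query, so at most $M+1$ stages are examined. Finally, the weights are short because $p$ is a multiple of $\eta$. □

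## 5 Learnable Query Languages

### 5.1 The Characterization

As usual, statements about polynomial bounds refer to a family of languages indexed by the vocabulary.

**Corollary 1** *For any conditional language, the following are equivalent.*

1. *Its freedom is polynomial in $d$.*
2. *It can be learned with a polynomial mistake bound.*
3. *It can be PAC learned from polynomially many queries.*

*If the language is tractable, these conditions hold if and only if it has an efficient MB-L2R algorithm.*

*Proof* Theorem 1 shows that condition 1 implies condition 2. The cascade changes its state only on mistakes, so the standard conversion (Koriche, 2008, Proposition 1) also gives condition 3. Proposition 1 above gives both converses, and Theorem 2 gives the last statement. □

When computation is unrestricted, the optimal mistake bound is linear in the freedom, up to the factor $d/\gamma$ that already appears for unconditional queries.

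**Theorem 3** *Every language of freedom $D\ge1$ has a deterministic agent that makes $O(Dd/\gamma)$ mistakes.*

*Proof* Let $\ell$ be the Littlestone dimension of the functions $h_\pi$ on $\mathcal Q$, that is, the greatest depth of a complete binary tree of queries in which every branch is realized by a ranking (Littlestone, 1988). We first show that $\ell=O(Dd)$.

Consider a branch of such a tree, realized by $\pi$. By Lemma 2 and the $\epsilon$-net theorem (Blumer et al., 1989), the branch has a set of at most $m=O(D)$ queries such that any ranking agreeing with $\pi$ on this set agrees with it on at least $3\ell/4$ queries of the branch. List the winners of their evidence formulas in the order of $\pi$, followed by all other worlds in a fixed order. This ranking agrees with $\pi$ on the set, and there are at most $(N+1)^m$ rankings of this form. By Hoeffding's inequality, a fixed ranking agrees with a uniformly random branch on at least $3\ell/4$ queries with probability at most $e^{-\ell/8}$. Hence $(N+1)^me^{-\ell/8}\ge1$, and $\ell=O(Dd)$.

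Alon et al. (2021) prove that there is a constant $C$ such that, for any class of Littlestone dimension $\ell$ and any horizon $T$, some randomized binary predictor has expected regret at most $C\sqrt{\ell T}$ on every labeled sequence of length $T$. Take $T=\lceil C^2\ell/\gamma\rceil$. Our agent stores its mistakes, with label $b_t=1$ if the estimate was too low and $b_t=0$ otherwise. It answers a query with the probability that the predictor, given the stored sequence and this query, outputs $1$.

Suppose that it makes $T$ mistakes, with predictions $\hat y_t$ and true values $y_t$. By Lemma 1, $\min_\pi\sum_t|h_\pi(Q_t)-b_t|\le\sum_t|y_t-b_t|$. Therefore
$$T\sqrt\gamma<\sum_t|\hat y_t-y_t|=\sum_t\big(|\hat y_t-b_t|-|y_t-b_t|\big)\le C\sqrt{\ell T}$$
which contradicts the choice of $T$. □

### 5.2 Disjunctive and Counting Evidence

Example 1 shows that unrestricted conjunctive evidence is not learnable. Disjunctive evidence behaves very differently.

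**Proposition 2** *If every evidence formula of $\mathcal Q$ is equivalent to a disjunction of members of a fixed set of $s$ satisfiable formulas, then $\mathrm{fr}(\mathcal Q)\le sd$, whatever the consequents.*

*Proof* List the winners of the $s$ formulas in the order of $\pi$, with repetitions. The winner of an evidence formula is its first model in this list. So the list determines $h_\pi$ on $\mathcal Q$, and $2^{\mathrm{fr}(\mathcal Q)}\le N^s$ by Lemma 2. □

For fixed $k$, the language of all conditionals with ground $k$-DNF evidence is thus learnable with polynomially many mistakes, given a general model counter.

Here is a case where counting is also easy. Fix the number $r$ of relation symbols. The *profile* of a world records how many ground atoms of each relation are true. A *counting condition* is any property of the profile, given by a Boolean circuit. An example is "the faulty routers outnumber the alarms by at least ten". A set of formulas is *hitting* if the model sets of any two members are nested or disjoint.

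**Corollary 2** *Let $\mathcal G$ be a hitting set of conjunctions of ground literals, possibly of exponential size. There is an efficient MB-L2R algorithm for the conditionals $(G|F)$ in which $G\in\mathcal G$ and $F$ is a satisfiable counting condition.*

*Proof* There are at most $(d+1)^r$ profiles, so the freedom is at most $d(d+1)^r$ by Proposition 2. For tractability, arrange $\top$ and the distinct satisfiable consequents of a knowledge base in a tree by entailment. The *cell* of a node consists of its models that satisfy none of its children. The number of models of a ground conjunction with a given profile is a product of $r$ binomial coefficients. Subtracting the counts of the children gives the number of worlds with a given cell and profile. All these worlds have the same weight, so $\|KB\|$ is a sum of polynomially many computable terms. □

### 5.3 Coherent Beliefs

An agent is *coherent* if, before each trial, it holds a single positive measure from which its prediction is derived. The cascade is not coherent, because different stages use different measures. For a deterministic algorithm that works with every language, this cannot be avoided.

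**Proposition 3** *Let $d\ge3$ and $\gamma\le1/25$. Any deterministic coherent agent that is told only $d$, $\gamma$ and the bound $D=d+2$ makes at least $2^d-d-2$ mistakes on some problem of freedom at most $D$.*

*Proof* Choose distinct worlds $c_0,\dots,c_d$, and let $X$ be the set of the other worlds. The oracle commits to the value $0.9$ for the queries $(c_i|c_i\vee c_{i-1})$, $1\le i\le d$, and $(X|X\vee c_d)$. It also maintains a set $Y\subseteq X$, initially empty.

If the agent's measure $w$ errs on one of these $d+1$ queries, the oracle asks it. Otherwise $w$ gives each of them probability at least $0.7$. Then $w(X)\ge2^{d+1}w(c_0)$, so some $I\in X$ has $w(I)\ge2w(c_0)$. The oracle adds $I$ to $Y$ and asks $(c_0|c_0\vee Y)$, with value $1$. The prediction is at most $1/3$.

Every trial is thus a mistake. After $2^d-d-2=|X|-1$ trials, some $I^*\in X$ remains outside $Y$. All the answers are exact for the environment with weights proportional to $9^i$ on $c_i$, to $9^{d+1}$ on $I^*$, and to zero elsewhere. By Example 2, the queries asked have freedom at most $d+2$. □

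Coherence is recovered under a natural condition. A language is *closed* if, for each of its evidence formulas $F$, it contains $(G|F)$ for every ground atom $G$.

**Theorem 4** *There is a deterministic coherent agent that, given only $d$, $\gamma$ and $D$, makes $\tilde O(D^2d^2/\gamma)$ mistakes on every closed language of freedom at most $D$. Each trial takes polynomially many real arithmetic operations, exponentials and weighted model counts over the support.*

## 6 Related Work

### 6.1 Learning the Probabilities of Queries

The closest work is that of Koriche (2008), from which we take the protocol and the idea of storing multiplicative updates in a weighted knowledge base. Greiner et al. (1997) had earlier considered learning from conditional queries, with Bayesian networks as hypotheses, and shown that fitting such a network is NP-hard.

More recent work treats unconditional queries under the name of selectivity estimation. Hu et al. (2022) prove PAC learnability for ranges of bounded VC dimension, and Shen et al. (2026) give online bounds for linear queries. Anderson & Benedikt (2025) show that agnostic learnability passes from a class to its mixtures, and the last step in the proof of Theorem 3 is an instance of this principle. Kleinberg et al. (2026) study a different use of conditioning, in which the learner draws conditional samples from sets of its choice in order to recover the distribution. To our knowledge, no earlier work characterizes the learnable languages of conditionals, or gives an algorithm that is polynomially optimal for each of them.

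### 6.2 Specialists and Rankings

A world can be viewed as an expert that is awake only when it satisfies the evidence. One stage of the cascade is then a specialist algorithm in the sense of Freund et al. (1997), with the linear multiplicative update of Cesa-Bianchi et al. (2007). The guarantees of Freund et al. weight each trial by the comparator's mass on the awake experts, which is here $\mathcal P(F)$. Theorem 1 removes this weighting in the realizable case.

Kleinberg et al. (2010) compete with the best ranking of sleeping experts. Their method enumerates rankings, and would give $O(N\log N/\gamma)$ mistakes here. Kanade & Steinke (2014) show that a polynomial-time no-regret algorithm for rankings would yield one for PAC learning DNF formulas. This is why the proof of Theorem 3 does not suggest an efficient algorithm. The cascade avoids the obstacle by using the fact that all answers come from one measure. Even when the worlds are listed explicitly, it gives a learner for Luce's choice model that runs in time polynomial in $N$ and makes a number of mistakes polynomial in $D$ and $\log N$.

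### 6.3 Conditionals and Layered Hypotheses

The function $h_\pi$ is the truth condition for conditionals of Stalnaker (1968), and its connection with conditional probability was developed by van Fraassen (1976). Layered hypotheses appear in System Z (Pearl, 1990) and in the learning of nested differences (Helmbold et al., 1990). In both settings a single example can exclude a candidate from a layer. Probabilistic feedback excludes nothing, and the halving property takes the place of exclusion.

The chains used for Theorem 4 correspond to the notion of chain length in constraint acquisition and sparsification (Bessiere et al., 2020; Brakensiek & Guruswami, 2025). Example 2 shows that chains can be exponentially long in a language of freedom one, so they do not suffice for Theorem 1. The alternation of descent and rescaling steps in Theorem 4 is inspired by the linear programming method of Chubanov (2015).

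## 7 Conclusions

A language of conditionals can be learned with polynomially many mistakes exactly when its free sets have polynomial size. When this holds, the model counter used for unconditional queries is enough to carry out the learning, and the probability of the evidence plays no role.

Three questions remain. The efficient bound has degree four in the freedom while the optimal bound is linear, and we do not know whether a gap is necessary. Proposition 3 leaves open the power of coherent agents that know the language or use hidden randomness. Finally, our characterization concerns arbitrary environments. Languages such as that of Example 1 can be learned only under structural assumptions on the environment, and it would be interesting to find the corresponding notion of freedom.

## Appendix

### Proof of Theorem 1

Throughout, $\mathrm{fr}(\mathcal Q)\le D$. Fix a finite run of the algorithm. For a mistake $t$, let $A_t,B_t,F_t,p_t$ be as in Figure 1, and put
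$$x_t=(\mathbf 1_{A_t}-p_t)\mathbf 1_{F_t}\qquad\text{and}\qquad\theta_t=p_t+4\eta$$
Note that $|x_t|\le1$, and that the update multiplies $w_k$ by $1+\eta x_t$.

**Lemma 4** *Each stage makes at most $2RD$ mistakes. If $n$ is its final counter and $t$ ranges over its mistakes, then every world $I$ satisfies*
$$\sum_t x_t(I)\le\frac d\eta+\eta\,n(I) \tag{2}$$

*Proof* For each mistake $t$, choose in each side a world that was unsaturated at that time. At most $2R-2$ earlier mistakes of the stage have evidence containing one of these two worlds. Using $2R-1$ colors, give $t$ a color different from those of all such mistakes. Each color class is a ladder, and so has at most $D$ members by Lemma 3.

An update changes the total mass of the stage by $\eta(w_k(A_t)-p_tw_k(F_t))\le0$. Hence $\prod_t(1+\eta x_t(I))\le N$. Taking logarithms, and using $\ln N\le d$ and $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, gives (2). □

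The next lemma shows that only polynomially many probability scales matter.

**Lemma 5** *For any positive distribution $P_0$ and any $\eta\in(0,1)$, there is a distribution $P$ such that $|\mathbf{Pr}_P(Q)-\mathbf{Pr}_{P_0}(Q)|\le\eta$ for all $Q\in\mathcal Q$, and $P(I)\ge(\eta/N)^{2D}/N$ for all worlds $I$.*

*Proof* Trivial queries have the same value under all positive distributions, so we ignore them. Call $\ln P_0(I)$ the height of $I$. To each query, associate the closed interval whose endpoints are the greatest heights in its two sides.

Queries with pairwise disjoint intervals, listed from the lowest interval upward, form a ladder. Indeed, the highest world of each side is higher than every model of an earlier evidence formula. So at most $D$ intervals are pairwise disjoint. It follows that a set of at most $D$ points meets every interval: repeatedly choose the least right endpoint among the intervals not yet met.

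Let $\omega=\ln(N/\eta)$, and let $Z$ be the union of the intervals $[z-\omega,z+\omega]$ around the chosen points. Let $\varphi(a)$ be the length of $Z\cap(-\infty,a]$, and take $P(I)$ proportional to $\exp\varphi(\ln P_0(I))$. Since $0\le\varphi\le2D\omega$, the lower bound on $P(I)$ holds.

Consider a query $(G|F)$ with interval $[a,b]$, and a chosen point $z\in[a,b]$. There are two cases.

If $b>z+\omega$, then $b-a\ge\omega$ and $\varphi(b)-\varphi(a)\ge\omega$. Under both distributions, the side with the lower top has conditional probability at most $Ne^{-\omega}=\eta$. So the two values differ by at most $\eta$.

If $b\le z+\omega$, then $[b-\omega,b]\subseteq Z$. The two distributions are therefore proportional on the set $C$ of models of $F$ of height at least $b-\omega$. Under both, each other model of $F$ weighs at most $e^{-\omega}$ times as much as the highest one, so $F\setminus C$ has conditional probability at most $\eta$. If $s$ is the common probability of $G$ given $C$, both values lie in $[(1-\eta)s,(1-\eta)s+\eta]$. □

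Next, a measure that explains a suitable sample of mistakes nearly explains most of them. Write $s_t(u)=u(A_t)/u(F_t)$.

**Lemma 6** *Consider any $T\ge1$ mistakes. Let $0<\delta<1$ and $\Lambda\ge\max(1,\ln(T+1))$. There is a set $S$ of at most $4D\Lambda^2/(\eta^2\delta)$ of these mistakes with the following property. If a positive measure $u$ satisfies $s_t(u)\ge\theta_t$ for all $t\in S$, then $s_t(u)\ge\theta_t-2\eta$ for all but at most $\delta T$ of the mistakes.*

*Proof* To each ranking, associate the vector in $\{0,1\}^T$ that records whether the winner of $F_t$ lies in $A_t$. By Lemma 2 and Sauer's lemma, there are at most $e^{D\Lambda}$ such vectors. Let $q=\lceil\Lambda/\eta^2\rceil$, and let $\mathcal V$ be the set of averages of $q$ of them, with repetitions allowed. Thus $|\mathcal V|\le e^{D\Lambda q}$.

For any positive $u$, draw $q$ independent rankings as in Lemma 1. Since $2Te^{-2q\eta^2}<1$, Hoeffding's inequality shows that some $v\in\mathcal V$ satisfies $|v_t-s_t(u)|\le\eta$ for all $t$.

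For $v\in\mathcal V$, let $\mathrm{Bad}(v)=\{t:v_t<\theta_t-\eta\}$. Draw $\lceil D\Lambda q/\delta\rceil\le4D\Lambda^2/(\eta^2\delta)$ indices independently and uniformly. They miss a given set of more than $\delta T$ indices with probability less than $e^{-D\Lambda q}$. So some outcome $S$ meets every set $\mathrm{Bad}(v)$ of that size.

Now let $u$ satisfy the hypothesis, and let $v$ approximate it as above. Then $\mathrm{Bad}(v)$ is disjoint from $S$, and so has at most $\delta T$ members. Outside it, $s_t(u)\ge v_t-\eta\ge\theta_t-2\eta$. □

We can now establish the halving property.

**Lemma 7** *Let $P$ be a positive distribution and $0<\tau\le1$. Suppose that every mistake $t$ of a stage satisfies*
$$s_t(P)\ge\theta_t,\qquad\theta_t\le1-\eta,\qquad\min(P(A_t),P(B_t))\le\tau$$
*Then the set $V$ of worlds saturated at that stage has $P(V)\le\tau/2$.*

*Proof* Suppose that $P(V)>\tau/2$. The stage has made $T$ mistakes, where $1\le T\le2RD$. Apply Lemma 6 to them with $\delta=\eta/(8D)$ and $\Lambda=\ln(2RD+1)$. This gives a set $S$ of size at most $m=32D^2\Lambda^2/\eta^3$.

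The first hypothesis says that $\theta_tP(B_t)\le(1-\theta_t)P(A_t)$. So $\theta_tP(B_t)$ is at most the mass of either side, and
$$\theta_tP(B_t)\le\tau \tag{3}$$
Put $r_t=\theta_tP(B_t)/(1-\theta_t)$. Then $r_t\le P(A_t)$ and $r_t\le\tau/\eta$. Let $u$ be the pointwise maximum of the measures
$$\frac\tau2\,P,\qquad\frac{\tau}{2P(V)}\,P\,\mathbf 1_V,\qquad\frac{r_t}{P(A_t)}\,P\,\mathbf 1_{A_t}\quad(t\in S)$$
All the coefficients are at most one, so
$$0<u\le P,\qquad u(V)\ge\frac\tau2,\qquad u(\Omega)\le\tau+\frac{m\tau}\eta\le\frac{2m\tau}\eta$$

For $t\in S$ we have $(1-\theta_t)u(A_t)\ge\theta_tP(B_t)\ge\theta_tu(B_t)$, that is, $s_t(u)\ge\theta_t$. By Lemma 6, the quantity
$$g_t=u(A_t)-(p_t+2\eta)\,u(F_t)$$
is nonnegative for all but at most $\delta T$ mistakes. For every mistake, the inequality $u\le P$ and (3) give $g_t\ge-\theta_tu(B_t)\ge-\tau$. Consequently,
$$\sum_tg_t\ge-\delta T\tau\ge-\frac{\eta R\tau}4$$
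On the other hand, (2) yields
$$\sum_tg_t=\sum_Iu(I)\Big(\sum_tx_t(I)-2\eta\,n(I)\Big)\le\sum_Iu(I)\Big(\frac d\eta-\eta\,n(I)\Big)\le\frac{2dm\tau}{\eta^2}-\frac{\eta R\tau}2$$
Together, these imply $R\le8dm/\eta^3=256\,dD^2\Lambda^2/\eta^6$, contrary to the choice of $R$. □

*Proof of Theorem 1* At each mistake, the true conditional probability of $A_t$ exceeds the predicted one by more than $\sqrt\gamma\ge6\eta$. Rounding adds less than $\eta$, so $s_t(\mathcal P)>p_t+5\eta$. In particular $\theta_t\le1-\eta$. These finitely many strict inequalities survive when $\mathcal P$ is mixed with a small enough amount of the uniform distribution. Lemma 5 then gives a distribution $P$ such that $s_t(P)\ge\theta_t$ for all mistakes, and every world has probability at least $2^{-K}$, where
$$K=d+2D\left(d+\log_2\frac1\eta\right)$$

We claim that each mistake of stage $k$ has a side of $P$-mass at most $2^{-k}$. For $k=1$, this holds because the sides are disjoint. If it holds for $k$, then by Lemma 7 the worlds saturated at stage $k$ at the end of the run have mass at most $2^{-k-1}$. Any query that reaches stage $k+1$ has a side consisting of such worlds. This proves the claim.

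Both sides of a mistaken query are nonempty, so a mistake at stage $k$ implies $2^{-K}\le2^{-k}$. Thus at most $K$ stages make mistakes, and Lemma 4 bounds the total by $2RDK$. Finally, $1/\eta=O(1/\sqrt\gamma)$ and $R=O(dD^2\eta^{-6}\log^2(dD/\eta))$. □

### Proof of Theorem 4

*Chains.* A *chain* is a sequence $F_1,\dots,F_m$ of evidence formulas, each with at least two models, such that $F_i$ has a model $I_i$ outside all earlier formulas. For $S\subseteq\{1,\dots,m\}$, form a ranking as follows. First come the worlds $I_i$ with $i\in S$, by decreasing index. Next come the worlds other than $I_1,\dots,I_m$. Last come the remaining $I_i$, by increasing index.

Then $I_i$ is the first model of $F_i$ if $i\in S$, and its last model otherwise. So the winners determine $S$. They are in turn determined by the values of the $md$ conditionals with atomic consequents, which belong to the language. Sauer's lemma gives $2^m\le(md+1)^D$. Let $L=O(D\log(2Dd))$ be the largest integer $m$ that satisfies this inequality.

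*The agent.* Let $\varepsilon=\sqrt\gamma$ and $\lambda=(\varepsilon/(2N))^{2D}/N$. For a budget $M\ge1$, define
$$b=e(1+eM),\qquad E_0=\ln(Nb),\qquad J=E_0\ln(E_0/\lambda)$$
Take for $M$ the least of $1,2,4,\dots$ with $M>61LJ/\gamma$. Since $J$ grows only polylogarithmically with $M$, we have $M=\tilde O(D^2d^2/\gamma)$.

Each world has a *level*, initially $0$, and an *energy* $E(I)$, initially $E_0$. Put $\beta_j=(1-1/E_0)^j$, and let $\beta(I)=\beta_j$ when $I$ has level $j$. The agent predicts with the measure $w$ given by
$$z(I)=b\,e^{-\beta(I)E(I)},\qquad w(I)=\beta(I)z(I)$$
Initially $z(\Omega)=1$. On a mistake with evidence $F$ and underestimated side $A$, let $p=w(A)/w(F)$, and let $j$ be the least level in $F$. The agent performs one of two steps.

- *Promotion.* If $w(F)<\beta_j$, it raises the worlds of $F$ of level $j$ to level $j+1$.
- *Descent.* Otherwise, it subtracts $\varepsilon x/(4\beta_j)$ from $E$, where $x=(\mathbf 1_A-p-\varepsilon/2)\mathbf 1_F$.

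*The potential.* In a promotion, the raised set $U$ has $z(U)=w(U)/\beta_j<1$. With $\kappa=1/E_0$, each of its values $z(I)$ becomes $b^\kappa z(I)^{1-\kappa}$. By concavity, the new mass of $U$ is at most $(Nb)^\kappa=e$. So $z(\Omega)$ increases by at most $e$.

In a descent, put $\rho(I)=\beta(I)/\beta_j$, which is at most one on $F$. Also $|x|\le1$, since $p+\varepsilon<1$. The value $z(I)$ is multiplied by $\exp(\varepsilon\rho(I)x(I)/4)$. Using $e^a\le1+a+a^2$ for $|a|\le1$, the change in $z(\Omega)$ is at most
$$\sum_{I\in F}z(I)\rho(I)\left(\frac{\varepsilon x(I)}4+\frac{\varepsilon^2}{16}\right)=\frac{w(F)}{\beta_j}\left(-\frac{\varepsilon^2}8+\frac{\varepsilon^2}{16}\right)\le-\frac\gamma{16}$$

*The number of mistakes.* Suppose that the agent makes $M$ mistakes, and consider the run through the $M$th update. Throughout, $z(\Omega)\le1+eM=b/e$, so $\beta(I)E(I)\ge1$ for every world.

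As in the proof of Theorem 1, perturb the environment and apply Lemma 5, now with $\eta=\varepsilon/2$. This gives a distribution $P\ge\lambda$ such that $\sum_IP(I)x(I)\ge0$ at each descent. Hence $\sum_IP(I)E(I)\le E_0$ at all times. All energies are positive, so $\lambda/\beta(I)\le P(I)E(I)\le E_0$. Since $\beta_j\le e^{-j/E_0}$, no level exceeds $J$.

After a promotion from level $j$, all models of its evidence have level greater than $j$. Moreover, a coherent agent never errs on a trivial query. So the evidence formulas of the promotions from level $j$ form a chain. There are therefore at most $LJ$ promotions in all. Since $z(\Omega)$ stays positive, there are at most $16(1+eLJ)/\gamma$ descents. The total is at most $61LJ/\gamma<M$, a contradiction.

*Implementation.* The worlds of level at most $j$ are those that falsify the evidence of every promotion from a level $j'\ge j$. A knowledge base is restricted to these worlds by adding those formulas with weight zero. The difference of two such counts isolates level $j$. Applied to the empty base, this finds the least level in $F$.

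The energy is a constant plus a linear combination of the indicators of the stored formulas $F$ and $F\wedge G$. So $e^{-\beta_jE}$ is, up to a known factor, the measure of a knowledge base over the support. Summing over the at most $J+1$ levels, and using (1), gives the $w$-mass of each side with polynomially many counts. □

## References

Alon, N., Ben-Eliezer, O., Dagan, Y., Moran, S., Naor, M., & Yogev, E. (2021). Adversarial laws of large numbers and optimal regret in online classification. In *Proceedings of the 53rd ACM Symposium on Theory of Computing*.

Anderson, A., & Benedikt, M. (2025). From learnable objects to learnable random objects. arXiv:2504.00847.

Bessiere, C., Carbonnel, C., & Katsirelos, G. (2020). Chain length and CSPs learnable with few queries. In *Proceedings of the 34th AAAI Conference on Artificial Intelligence*.

Blumer, A., Ehrenfeucht, A., Haussler, D., & Warmuth, M. K. (1989). Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, *36*(4), 929–965.

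Brakensiek, J., & Guruswami, V. (2025). Redundancy is all you need. In *Proceedings of the 57th ACM Symposium on Theory of Computing*.

Cesa-Bianchi, N., Mansour, Y., & Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*, *66*, 321–352.

Chubanov, S. (2015). A polynomial projection algorithm for linear feasibility problems. *Mathematical Programming*, *153*(2), 687–713.

Freund, Y., Schapire, R. E., Singer, Y., & Warmuth, M. K. (1997). Using and combining predictors that specialize. In *Proceedings of the 29th ACM Symposium on Theory of Computing*, (pp. 334–343).

Greiner, R., Grove, A. J., & Schuurmans, D. (1997). Learning Bayesian nets that perform well. In *Proceedings of the 13th Conference on Uncertainty in Artificial Intelligence*, (pp. 198–207).

Helmbold, D., Sloan, R., & Warmuth, M. K. (1990). Learning nested differences of intersection-closed concept classes. *Machine Learning*, *5*(2), 165–196.

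Hu, X., Liu, Y., Xiu, H., Agarwal, P. K., Panigrahi, D., Roy, S., & Yang, J. (2022). Selectivity functions of range queries are learnable. In *Proceedings of the ACM SIGMOD International Conference on Management of Data*.

Kanade, V., & Steinke, T. (2014). Learning hurdles for sleeping experts. *ACM Transactions on Computation Theory*, *6*(3).

Khardon, R., & Roth, D. (1997). Learning to reason. *Journal of the ACM*, *44*(5), 697–725.

Kleinberg, J., Saberi, A., Tan, X., & Velegkas, G. (2026). Learning distributions from multiple data providers. arXiv:2607.24732.

Kleinberg, R., Niculescu-Mizil, A., & Sharma, Y. (2010). Regret bounds for sleeping experts and bandits. *Machine Learning*, *80*, 245–272.

Koriche, F. (2008). Learning to assign degrees of belief in relational domains. *Machine Learning*, *73*(1), 25–53.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, *2*(4), 285–318.

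Luce, R. D. (1959). *Individual Choice Behavior*. New York: Wiley.

Pearl, J. (1990). System Z: A natural ordering of defaults with tractable applications to nonmonotonic reasoning. In *Proceedings of the 3rd Conference on Theoretical Aspects of Reasoning about Knowledge*, (pp. 121–135).

Plackett, R. L. (1975). The analysis of permutations. *Applied Statistics*, *24*(2), 193–202.

Sauer, N. (1972). On the density of families of sets. *Journal of Combinatorial Theory, Series A*, *13*(1), 145–147.

Shen, F., Panigrahi, D., & Roy, S. (2026). Selectivity estimation for linear queries via online learning. arXiv:2607.02895.

Stalnaker, R. C. (1968). A theory of conditionals. In N. Rescher (Ed.) *Studies in Logical Theory*, (pp. 98–112). Oxford: Blackwell.

van Fraassen, B. C. (1976). Probabilities of conditionals. In W. L. Harper & C. A. Hooker (Eds.) *Foundations of Probability Theory, Statistical Inference, and Statistical Theories of Science*, vol. 1. Dordrecht: Reidel.
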